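# Inverting the Bellman Equation with Fixed Goals: A Dichotomy Between Planar and Higher-Dimensional Gridworlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Letcher et al. showed that Q-values for $2d$ generic rewards determine any given nearest-neighbour transition function on a $d$-dimensional grid, and that one generic reward suffices for deterministic dynamics. Which rewards are generic depends on the unknown environment and on the policy. We determine the cost of removing this dependence. We assume a known layout, exact Q-values, and a goal-independent policy under which every neighbouring move has positive probability. On a square grid of side at least five, five sparse goals (the corners and any other boundary state) identify *every* such environment at *every* discount factor $\gamma\in(0,1)$. On large grids no four rewards, sparse or dense, have this property. In each fixed dimension $d\ge3$, the least number of rewards that identifies every such environment on an $n$-state cubic grid is
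$$\Theta\big(\min\{(1-\gamma)^{-2},\ n^{1-1/d}\}\big).$$
The lower bound allows arbitrary rewards chosen with knowledge of $\gamma$. It holds for deterministic dynamics with a stochastic policy, and for stochastic dynamics with an optimal policy.

## 1 Introduction

**Motivation.** An agent's Q-values constrain its environment through the Bellman equation, with one linear constraint per goal and state-action pair. Letcher et al. [1] proved that few goals are needed to make the solution unique. If each transition has $N$ known possible outcomes, almost every choice of $N-1$ rewards determines the dynamics [1, Theorem 3]. If transitions are deterministic, almost every single reward does [1, Theorem 2].

These statements fix the environment and the policy first, and then discard a null set of rewards. They therefore certify no particular goal set. They also say nothing about a small set of sparse goals, since such rewards themselves form a null set. This raises two questions:

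1. *Can one fixed set of goals identify all dynamics on a given layout?*
2. *How large must it be?*

We call such a set *universal*. For gridworlds, its size depends on whether paths can pass each other without meeting.

**Contributions.** We work on the grid $[\ell]^d$, with $n=\ell^d$ states and horizon $H=1/(1-\gamma)$. Q-values are exact, the policy is unconditional, and every neighbouring move has positive probability under it.

1. *Planar layouts.* We give a connectivity condition under which sparse goals on the boundary of a planar layout identify a transition (Theorem 1). On the square grid with $\ell\ge5$, five goals are universal. For large $\ell$, any four rewards fail at all discount factors close enough to one (Theorem 2).
2. *Lower bound.* For $d\ge3$ and any $L\le c_d\min\{H^2,\ell^{d-1}\}$ rewards, we construct an environment in which two neighbours of a state are indistinguishable as successors (Theorem 3).
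3. *Matching upper bounds.* There are universal sets of $2\ell^{d-1}$ sparse goals, and of $O_d(H^2)$ binary rewards (Theorem 4).

**Limitations.** The results are theoretical and concern exact identification in the worst case. They are consistent with the almost-everywhere guarantees of [1], because our environments are built after the rewards are chosen. These environments may have very small positive transition probabilities. The upper bounds do not cover goal-conditioned policies.

## 2 Problem Setting

**Local MDPs.** A *layout* is a finite undirected graph on the state space $\mathcal S$. We write $\mathcal N[s]$ for $s$ together with its neighbours. A transition function $P$ is *local* if each $P(\cdot\mid s,a)$ is supported on $\mathcal N[s]$. In the grid $[\ell]^d$, with $\ell\ge2$, neighbours differ by one in one coordinate. Throughout, $\gamma\in(0,1)$.

An unconditional policy $\pi$ induces the chain $K(s,s')=\sum_a\pi(a\mid s)P(s'\mid s,a)$. We call a local chain *elliptic* if $K(s,s')>0$ whenever $s$ and $s'$ are neighbours.

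**Goals.** Each of the $L$ goals $g\in\mathcal G$ has a reward $r_g:\mathcal S\to\mathbb R$. A *state goal* has $g\in\mathcal S$ and $r_g(s)=\delta_{gs}$. As in [1], the Bellman equation reads
$$Q_g(s,a)=\sum_{s'}P(s'\mid s,a)M_g(s'),\qquad M_g:=r_g+\gamma V_g=\Phi_Kr_g,\qquad \Phi_K:=(I-\gamma K)^{-1}.\tag{1}$$
Each $M_g$ can be computed from $Q$, $\pi$, $r$ and $\gamma$.

**Definition 1.** A goal set is *universal* at $\gamma$ if, for every finite action space and every local $P$ and unconditional $\pi$ with elliptic $K$, the only local solution of (1) is $P$. We write $L^*(d,\ell,\gamma)$ for the least size of a universal set on $[\ell]^d$.

**Value equivalence.** Suppose another local $P'$ satisfies (1) and differs from $P$ at $(s,a)$. Define the row vectors $\varphi=P(\cdot\mid s,a)-P'(\cdot\mid s,a)$ and $\nu=\varphi\Phi_K$. Then $\nu\neq0$ and
$$\nu-\gamma\nu K=\varphi,\qquad \operatorname{supp}\varphi\subseteq\mathcal N[s],\qquad \nu\cdot\mathbf 1=0,\qquad \nu\cdot r_g=0\quad\forall g.\tag{2}$$
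Our upper bounds show that (2) forces $\nu=0$.

Conversely, suppose $\varphi\cdot M_g=0$ for all $g$, and adding $\varphi$ to one row of $P$ leaves a distribution. Then (1) is preserved. The Q-values are therefore unchanged, since the Bellman equation of a policy has a unique solution.

## 3 Main Results

Table 1 compares the two kinds of guarantee.

*Table 1: Number of goals for local dynamics on a large grid $[\ell]^d$.*

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Generic, for one environment [1] | $4$ | $2d$ |
| Universal at a given $\gamma$ | at most $5$ | $\Theta_d(\min\{H^2,n^{1-1/d}\})$ |
| Universal at all $\gamma$ | exactly $5$ | $\Theta_d(n^{1-1/d})$ |

### 3.1 Planar Layouts

For $W\subseteq\mathcal S$, let $\partial W$ be the set of states outside $W$ with a neighbour in $W$.

**Theorem 1** (Planar). *Let the layout be a plane graph, and let $\mathcal G$ consist of state goals on its outer face. Fix a state $s$. Put $\kappa=\deg(s)$ if $s$ lies on the outer face, and $\kappa=\deg(s)+1$ otherwise. Assume $|\partial W|\ge\kappa$ for every connected set $W\ni s$ with $|W|\ge2$ and $W\cap\mathcal G\subseteq\{s\}$.*

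*Then, for every $\gamma$ and every local $P$ and unconditional $\pi$ with elliptic $K$, all local solutions of (1) agree with $P$ at $s$.*

Proof in Appendix A.1.

**Theorem 2** (Five goals). *Consider the square grid $[\ell]^2$.*

*(a) If $\ell\ge5$, the four corners and any other boundary state form a set of state goals that is universal at every $\gamma$.*

*(b) If $\ell$ exceeds an absolute constant, then for any four rewards there is $\gamma_0<1$ such that they are not universal at any $\gamma>\gamma_0$.*

Proof in Appendix A.2.

In the plane, one extra goal thus removes both genericity and the need for dense rewards.

### 3.2 Three or More Dimensions

Our main result shows that no such improvement is possible in higher dimension.

**Theorem 3** (Lower bound). *For each $d\ge3$ there is $c_d>0$ with the following property. Take any $\ell$, any $\gamma$, and any $L$ rewards on $[\ell]^d$ with*
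$$1\le L\le c_d\min\{H^2,\ell^{d-1}\}.$$
*Then there is an elliptic chain $K$, and a state $s$ with distinct neighbours $x,y$, such that $(\Phi_Kr_g)(x)=(\Phi_Kr_g)(y)$ for every goal. Consequently:*

*(a) Two distinct **deterministic** local MDPs have the same Q-values under one unconditional stochastic policy.*

*(b) Two distinct **stochastic** local MDPs, each with one action, have the same optimal Q-values.*

*All the induced chains are elliptic.*

Proof in Appendix A.3.

**Theorem 4** (Upper bounds). *Let $d\ge1$.*

*(a) The $2\ell^{d-1}$ state goals on two opposite faces of $[\ell]^d$ are universal at every $\gamma$.*

*(b) For each $\gamma$ there is an explicit universal set of $O_d(H^2)$ rewards with values in $\{0,1\}$.*

Proof in Appendix A.4.

Since the empty goal set is never universal, these bounds combine as follows.

**Corollary 1.** *For each $d\ge3$, uniformly in $\ell\ge2$ and $\gamma\in(0,1)$,*
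$$L^*(d,\ell,\gamma)=\Theta_d\big(\min\{H^2,\ n^{1-1/d}\}\big).$$

For example, on a three-dimensional grid whose side is at most the horizon, six generic goals identify any one environment. Identifying all of them takes $\Theta(n^{2/3})$ goals.

## 4 Method

We outline the construction behind Theorem 3. The aim is a signed occupancy measure $\nu$ that is orthogonal to every reward and is generated by one positive and one negative source.

**Many sources.** Fix a base chain. With many sources available, orthogonality is only $L$ linear constraints on their strengths. We place the sources at special states called *ports*.

**Two sources.** Suppose $\nu$ is large and positive on one connected network, large and negative on another, and both networks touch every port in use. We can then alter the chain so that the networks supply the ports from two states $x$ and $y$. This leaves $\nu$ unchanged, so orthogonality stays exact. The required arrangement of networks exists when $d\ge3$.

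**Arbitrary rewards.** The rewards may force $\nu$ to vanish where a network should run. We delete such places by a pruning process whose boundary is controlled by $L$. When $L\ll\ell^{d-1}$, most of the construction survives. The Marcus–Spielman–Srivastava theorem [2] then selects networks on which we can prescribe the strength of $\nu$ at bounded cost.

**The horizon.** The networks carry their heaviest traffic near $x$ and $y$, and the reward collected there must also be cancelled. We exchange their signs at random from place to place, as in a twisted pair of wires. Since flows out of a point can have bounded energy when $d\ge3$, a horizon of order $\sqrt L$ is enough.

## 5 Related Work

**World models from agents.** The closest work is Letcher et al. [1], whose formulation (1) we use. For unconditional policies, their results show that all $n$ state goals form a universal set. Their smaller counts for finite MDPs rely on genericity. Adamczyk [3] recovers deterministic dynamics under an assumption that values separate states, and Theorem 3 bounds how many rewards are needed to enforce such separation in advance. Richens et al. [4] and Batra [5] recover information from behaviour, without numerical values, over much larger task families.

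**Elliptic inverse problems.** A related contrast between dimensions is known for the conductivity equation, and it motivated our question. In the plane, suitable boundary data give non-degenerate solutions for every conductivity [6]. In three dimensions, fixed boundary data cannot control the sign of the Jacobian [7] or exclude critical points [8]. Those counterexamples concern boundary data in the continuum. Theorem 3 allows rewards at every state and gives the optimal number in terms of system size and horizon.

**Planar graphs.** The proof of Theorem 1 follows the tradition of sign-domain arguments for Tutte's embedding theorem [9] and the Colin de Verdière invariant [10]. The parity of rotations in an annulus, used in Theorem 2(b), appears in Fomin's work on total positivity [11].

**Sketching and selection.** Both parts of Theorem 4 adapt standard tools. Part (a) is zero forcing [12], and part (b) uses DeVore's polynomial matrices [13]. The exponent in $H^2$ matches the $\Omega(\epsilon^{-2})$ bound for deterministic point queries discussed in [14]. That bound does not imply ours, since its hard vectors need not be occupancy measures of a local chain. Our use of [2] is a selector argument of the kind in [15].

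## 6 Conclusion

For elliptic gridworlds under unconditional policies, the generic goal counts of [1] can be made uniform in the plane at the cost of one goal. In higher dimensions, uniformity costs $\Theta_d(\min\{H^2,n^{1-1/d}\})$ goals.

**Future directions.** We have not determined the stability of five-goal recovery under approximate Q-values. We also leave open whether a bounded universal set exists in the plane for optimal goal-conditioned policies.

## A Proofs

### A.1 Proof of Theorem 1

Let $\nu$ satisfy (2). It vanishes on $\mathcal G$, and
$$\nu(v)=\gamma\sum_u\nu(u)K(u,v)\qquad\text{for }v\notin\mathcal N[s].\tag{3}$$
It suffices to show that $\nu$ vanishes off $s$, since $\nu\cdot\mathbf 1=0$. Suppose it does not. Call the connected components of $\{\nu>0\}\setminus\{s\}$ and of $\{\nu<0\}\setminus\{s\}$ *domains*, and let $j\ge1$ be their number.

**(i) Every domain contains a neighbour of $s$.** Suppose a positive domain $D$ does not. Then $\nu\le0$ on $\partial D$. Summing (3) over $D$ gives $\sum_D\nu\le\gamma\sum_D\nu$, a contradiction. Negative domains are symmetric.

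It follows that the union $W_0$ of $s$ and all domains is connected. It contains no goal other than possibly $s$.

**(ii) Every $v\in\partial W_0\setminus\mathcal N[s]$ touches domains of both signs.** We have $\nu(v)=0$. By ellipticity, the sum in (3) has a nonzero term, so it has terms of both signs.

**(iii) There are $\kappa$ disjoint paths from $\partial W_0$ to $\mathcal G\setminus\{s\}$ that avoid $W_0$.** Paths may be single vertices. Otherwise, Menger's theorem gives a set $C\subseteq\mathcal S\setminus W_0$ with $|C|<\kappa$ that meets all such paths. The component $W$ of $\mathcal S\setminus C$ containing $W_0$ has $W\cap\mathcal G\subseteq\{s\}$ and $\partial W\subseteq C$. This contradicts the hypothesis.

By (i), at most $\deg(s)-j$ of these paths start at a neighbour of $s$. Keep the other $t$ paths, so that
$$t\ge j+\kappa-\deg(s).\tag{4}$$

**(iv) Euler's formula.** Add a vertex $\infty$ in the outer face. Join it to all goals, and to $s$ if $s$ lies on that face. Contract each domain and each kept path.

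The resulting planar graph contains a simple bipartite graph with $\infty$ and the domains on one side, and $s$ and the paths on the other. This graph has $j+t+2$ vertices. By (i) and (ii) it has $j+3t$ edges, plus the edge $s\infty$ when that is present.

A simple bipartite planar graph on $v\ge3$ vertices has at most $2v-4$ edges. Hence $t\le j$, and $t\le j-1$ if $s$ lies on the outer face. Both cases contradict (4). □

### A.2 Proof of Theorem 2

**Part (a).** We check the hypothesis of Theorem 1 for each $s$ and $W$.

If $s$ is a corner, then $W$ omits four states. The grid is 2-connected, so $|\partial W|\ge2$.

In all other cases $W$ contains no corner, so each side of the square that meets $W$ contains at least two points of $\partial W$.

If $s$ lies on a side, say the bottom, that side gives two points. If $W$ meets the top, there are two more. Otherwise the state above a highest point of $W$ is a third.

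Now let $s$ be interior. We need $|\partial W|\ge5$. Up to symmetry there are four cases.

- *$W$ meets all four sides.* Only corners lie on two sides, so $|\partial W|\le4$ would force $\partial W$ to be the four corners. Then $W$ would contain the fifth goal.
- *$W$ meets the left and right sides but not the top.* Each of the $\ell\ge5$ columns contains a point of $\partial W$.
- *$W$ meets only the bottom, or no side.* It occupies at least two rows, after a rotation in the latter case. Each row gives two points, and there is another above the highest row.
- *$W$ meets exactly the left and bottom sides.* It occupies $b\ge2$ columns. Each gives a point just above its highest element of $W$, and the bottom side gives two more. If $b=2$, the right neighbour of $s$ is a fifth.

**Part (b).** Let $\hat r(v)\in\mathbb R^5$ list the four rewards and the constant $1$. For interior $s$, let $\Delta_s(K)$ be the determinant of the rows of $(1-\gamma)\Phi_K\hat r$ indexed by $\mathcal N[s]$. Call $K$ *positive* if it is elliptic with positive diagonal. If $\Delta_s(K)=0$ for a positive $K$, a small left null vector can be added to $K(s,\cdot)$, and the rewards are not universal.

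*A linked basis.* Fix a central state $s$. Suppose a five-element set $T$ is not joined to $\mathcal N[s]$ by five disjoint paths. By Menger's theorem, at most four states separate the two sets. The Markov property at the first visit to those states shows that $\Phi_K[\mathcal N[s],T]$ has rank at most four.

By the Cauchy–Binet formula, either $\Delta_s$ vanishes for all $K$ and $\gamma$ and we are done, or some $T$ is so joined and $\hat r(T)$ is a basis. Fix such a $T$.

Choose $s'$ so that the $13\times13$ square centred at $s'$ avoids $T$ and the four outermost rings of the grid. Require also that the rows and columns of the central $5\times5$ square $B$ avoid $\mathcal N[s]$. This is possible for large $\ell$. Since $\hat r(s')\ne0$, there is a four-element set $T'\subset T$ for which $\hat r(T'\cup\{s'\})$ is a basis.

*Paths to $s'$.* Call the four states $s'\pm3e_i$ *exits*. We claim that four disjoint paths outside $B$ join the exits to $T'$. Delete $B$ and any three other states. Then:

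- One of the four outer rings survives.
- One of the four outward rays from the exits survives, and it meets that ring.
- One of the four square cycles of radii $3,\dots,6$ about $s'$ survives, and it meets that ray.
- Each surviving state of $\mathcal N[s]$ has a surviving axis ray, which meets the ring.

All these objects lie in one component, which contains an exit. One of the four disjoint paths from $T'$ to $\mathcal N[s]$ avoids the three deleted states. It either avoids $B$ or crosses the surviving cycle before entering $B$. So $T'$ is still connected to an exit, and Menger's theorem proves the claim.

*A quarter turn.* Take $s'$ as the origin. Its neighbours can be joined to the exits by straight paths. They can also be joined by
$$(1,0),(1,1),(1,2),(0,2),(0,3)$$
and its three rotations, which are disjoint. Extend both systems to $T'$. Each defines a deterministic chain that follows the paths and holds at their endpoints and at all other states.

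As $\gamma\to1$, each row of $(1-\gamma)\Phi_K\hat r$ tends to $\hat r$ at the corresponding endpoint. The two systems differ by a 4-cycle, which is an odd permutation. So their determinants $\Delta_{s'}$ have opposite signs for all $\gamma$ close to one. Perturb both chains to positive ones. On the segment between them, $\Delta_{s'}$ has a zero. □

### A.3 Proof of Theorem 3

Constants $C,C_0,C_1,C_2$ depend only on $d$, and $C$ may change between occurrences. Unmarked norms are Euclidean. We use a grid of *cells* $\Lambda=[k]^d$, with $n_0=k^d$ and $k$ chosen below.

#### A.3.1 Geometry

**Lemma 1** (Strands). *For $d\ge3$ there is $b=b(d)$ such that, whenever $bk<\ell$, one can assign to each cell four connected subsets of $[\ell]^d$, called strands, with these properties.*

*(i) All strands are pairwise disjoint and have size at most $C$.*

*(ii) For each strand $\sigma$ of a cell and each neighbouring cell $j$, there is a state $p(\sigma,j)\in\sigma$ adjacent to all four strands of $j$. These states are distinct.*

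We call $p(\sigma,j)$ a *port served by $j$*. By (ii), any two strands of neighbouring cells are adjacent.

*Proof.* We draw a pattern in the unit cube, using axis-parallel segments with rational endpoints. In the interior of each face mark four outgoing and four incoming points. Arrange that the outgoing points of a cube are the incoming points of its neighbour.

From the $i$th outgoing point on each face, draw a short inward stub of colour $i$. From each incoming point, draw a short inward segment and call its inner end a port. At each port, draw four short stubs in four other coordinate directions, one of each colour, excluding the port itself. This uses five of the $2d\ge6$ directions.

An open cube of dimension at least three remains open and connected when finitely many closed segments are removed. So, one colour at a time, we can join the free ends of all stubs of that colour by rational axis-parallel paths that avoid the other colours and the port segments.

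Repeat the pattern in every cell. Strand $i$ of a cell consists of its colour-$i$ set and the port segments that continue it into neighbouring cells. Scale by a common denominator $b$ and take lattice points. □

The next lemma is the random-path proof of transience [16]. For cells $o,z$, fix a monotone lattice path $\Gamma(o,z)$ within distance $C$ of the segment from $o$ to $z$, obtained by rounding. It has at most $dk$ cells.

**Lemma 2** (Straight paths). *Let $a_o(j)=\Pr_z[j\in\Gamma(o,z)]$ for uniform $z\in\Lambda$. Then*
$$\frac1{n_0}\sum_oa_o(j)\le C_0k^{1-d},\qquad \sum_oa_o(j)^2\le C,\qquad\sum_ja_o(j)^2\le C.$$

*Proof.* Let $\rho=\|o-j\|$. If $\rho$ exceeds a constant and $j\in\Gamma(o,z)$, then $z$ lies in a cylinder of length $Ck$ and radius $Ck/\rho$ about the line through $o$ and $j$. Since $\rho\le\sqrt d\,k$, this cylinder contains at most $Ck^d\rho^{1-d}$ cells. Hence $a_o(j)\le C(1+\rho)^{1-d}$. Sum over shells, using $2(d-1)>d$ for the last two bounds. □

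**Parameters.** Take $C_0\ge1$, and set $\delta=(48d)^{-2}$ and $\eta=1/(40C_0)$. Let $k$ be the least integer with
$$\eta k^{d-1}\ge(L+1)/\delta.$$
Then $k^{d-1}\le CL$ and $k\le C\sqrt L$. For small $c_d$ we have $bk<\ell$ and $\gamma\ge1/2$, and $H/\sqrt L$ exceeds any prescribed constant.

**The base chain.** For $0\le\tau\le1/(4d)$, let $K_\tau$ move to each neighbour in the same strand with probability $1/(4d)$, and to every other neighbour with probability $\tau$. It holds with the remaining probability, which is at least $1/2$.

At $\tau=0$, each strand $\sigma$ carries a lazy, symmetric, irreducible chain of bounded size. So for $u\in\sigma$, the entry $\Phi_{K_0}(p,u)$ is within a constant $C_2$ of $H/|\sigma|$ if $p\in\sigma$, and is zero otherwise. Fix $\tau>0$ so small that
$$\max_{p,u}|\Phi_{K_\tau}(p,u)-\Phi_{K_0}(p,u)|\le\frac1{4n_0}.\tag{5}$$
Let $U$ be the span of $\mathbf 1$ and the functions $\Phi_{K_\tau}r_g$. Then $\dim U\le L+1$.

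#### A.3.2 Pruning

For $\Omega\subseteq\Lambda$, call a port *active* if its serving cell lies in $\Omega$. Let $U_\Omega$ be the restriction of $U$ to the active ports, and let $\Pi$ be the orthogonal projection onto $U_\Omega$. The *leverage* of an active port $p$ is
$$\Pi_{pp}=\max\{u(p)^2/\|u\|^2:0\ne u\in U_\Omega\}.$$
Leverages sum to at most $L+1$. The formula shows that, as $\Omega$ shrinks, the leverage of a port that stays active cannot decrease.

**Lemma 3** (Pruning). *There is $\Omega\subseteq\Lambda$ such that:*

*(i) Every strand of a cell in $\Omega$ has an active port of leverage at most $\delta$.*

*(ii) Every zero-sum function $q$ on $\Omega$ is the net inflow of a flow $f$ on the edges of $\Omega$, depending linearly on $q$, with $\|f\|\le Ck\|q\|$.*

*(iii) $\Pr[\Gamma(o,z)\subseteq\Omega]\ge3/4$ for independent uniform $o,z\in\Lambda$.*

*Proof.* Start from $\Omega=\Lambda$ and apply either rule for as long as possible.

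1. Delete a cell that has a strand all of whose active ports have leverage above $\delta$.
2. Delete a nonempty set $Y$ with $|Y|\le|\Omega|/2$ that has at most $\eta|Y|/k$ edges to $\Omega\setminus Y$.

At any stage, consider an edge from $j\in\Omega$ to a deleted cell. If that cell was deleted by rule 1 because of strand $\sigma$, then $p(\sigma,j)$ is still active and still has leverage above $\delta$. Different edges give different ports, so there are at most $(L+1)/\delta$ such edges. Rule 2 creates at most $\eta n_0/k$ boundary edges in total.

Thus $\Omega$ always has at most $2\eta k^{d-1}$ boundary edges in $\Lambda$. By Lemma 2, a random $\Gamma(o,z)$ crosses one with probability at most $1/20$.

Writing $\omega=|\Omega|/n_0$, we obtain $2\omega(1-\omega)\le1/20$, so $\omega\notin[0.1,0.9]$. No step removes more than half of $\Omega$. Hence $\omega>0.9$ throughout, which gives (iii).

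At termination, rule 1 gives (i). For (ii), we use Cheeger's inequality [17]: a graph of maximum degree $\Delta$ and edge expansion $\iota$ has Laplacian spectral gap at least $\iota^2/(2\Delta)$. By rule 2, the gap is at least $\eta^2/(4dk^2)$. The minimum-energy flow is linear in $q$, and its energy is at most $\|q\|^2$ divided by the gap. □

Fix this $\Omega$. In each strand of each of its cells, *mark* one port as in (i).

#### A.3.3 Selecting Wires

We will select two strands of each cell of $\Omega$, called *wires*. Let $t$ be a vector indexed by wires. Define two vectors on the active ports: $Et$ equals $t_\sigma$ on every active port of wire $\sigma$, and $Jt$ equals $t_\sigma$ on its marked port. Both vanish elsewhere.

Thus $E^\top$ sums a port vector over each wire. We have $E^\top J=I$ and $\|E\|\le\sqrt{2d}$.

**Lemma 4** (Wires). *For some selection of wires there is a linear map $A$ with*
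$$At\perp U_\Omega,\qquad E^\top At=t,\qquad\|At-Jt\|\le C\|\Pi Jt\|.$$
*In particular, $\|At\|\le C\|t\|$.*

*Proof.* We use [2, Theorem 1.4]. It states that if independent, finitely supported random vectors satisfy $\sum_i\mathbb E\,v_iv_i^\top=I$ and $\mathbb E\|v_i\|^2\le\delta$, then some outcome has $\|\sum_iv_iv_i^\top\|\le(1+\sqrt\delta)^2$.

The vectors $x_p=\Pi e_p$ satisfy $\sum_px_px_p^\top=I$ on $U_\Omega$. Split the four marked ports of each cell into two pairs, and choose one $x_p$ uniformly from each pair. Add deterministic vectors of squared norm at most $\delta$ whose outer products sum to $I-\frac12\sum_{p\text{ marked}}x_px_p^\top$. The theorem gives a choice for which
$$\sum_{p\text{ chosen}}u(p)^2\le\sum_{p\text{ marked, not chosen}}u(p)^2+6\sqrt\delta\,\|u\|^2\qquad\forall u\in U_\Omega.\tag{6}$$
Let the wires be the strands of the chosen ports.

Put $u=\Pi Et$ and $\rho=\|Et-u\|$. The norm of $u$ is at least $\|t\|-\rho$ on the chosen ports, and at most $\rho$ on the other marked ports. Also $6\sqrt\delta\|u\|^2\le\|t\|^2/4$. Hence (6) gives $\|t\|-\rho\le\rho+\|t\|/2$, so $\rho\ge\|t\|/4$.

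The matrix $Z=(I-\Pi)E$ therefore has least singular value at least $1/4$. Let $B=Z(Z^\top Z)^{-1}$. Its range is orthogonal to $U_\Omega$, and $E^\top B=I$ and $\|B\|\le4$. Take
$$A=(I-\Pi)J+BE^\top\Pi J.$$
The first two properties are immediate. The third follows from $A-J=(BE^\top-I)\Pi J$. □

**The source and the signs.** By Lemma 3(iii), at least $n_0/2$ cells $o$ satisfy $\Pr_z[\Gamma(o,z)\subseteq\Omega]\ge1/2$. For each of them, condition on this event. Let $\alpha_o(j)\le2a_o(j)$ be the probability that the conditioned path visits $j$.

If $p,p'$ are the marked ports of the wires of $j$, put $\lambda_j=\|\Pi(e_p-e_{p'})\|^2$. Then $\sum_j\lambda_j\le2(L+1)$. Averaging over $o$ with Lemma 2 gives a cell with
$$\sum_j\alpha_o(j)^2\lambda_j\le CL/n_0.$$
Fix this $o$, write $\alpha=\alpha_o$, and let $\Gamma$ be the conditioned random path. Its endpoint distribution $\mu$ satisfies $\mu\le2/n_0$, and $\|\alpha\|\le C$.

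Call one wire of each cell positive and the other negative. For $w\in\mathbb R^\Omega$, let $t(w)$ equal $w_j$ on the positive wire of $j$ and $-w_j$ on its negative wire. Under independent uniform choices of these signs, $\mathbb E\|\Pi Jt(\alpha)\|^2=\sum_j\alpha_j^2\lambda_j$. By Lemma 4 we can therefore fix the signs so that
$$\|At(\alpha)-Jt(\alpha)\|\le C\sqrt{L/n_0}.\tag{7}$$

#### A.3.4 Routing

For a vector $\psi$ on active ports, define its *demand* $D(\psi)\in\mathbb R^\Omega$ as follows. The entry $D(\psi)_j$ is the sum of $|\psi_p|$ over ports that are served by $j$ or lie on a strand of $j$. This map is continuous and subadditive, with $\|D(\psi)\|\le C\|\psi\|$.

A *routing* of a demand $D$ is a finite family of nonnegatively weighted walks in $\Omega$, starting at $o$, such that those ending at $j$ have total weight $D_j$. Its *load* at $j$ is the total weight of the walks that visit $j$. Routings can be added, and can be reduced to route any smaller demand. The load is always at least the demand.

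**Lemma 5** (Routing). *If $h/\sqrt L$ exceeds a constant depending only on $d$, there is $w\in[1,4n_0]^\Omega$ such that $\psi=At(w)/h$ has a demand that can be routed with load at most $w$.*

*Proof.* Let $F=n_0/\sqrt L$ and $\mathcal B=\{\beta\in\mathbb R^\Omega:\beta\ge0,\ \|\beta\|\le\sqrt{n_0}\}$. For $\beta\in\mathcal B$, put
$$w=2F\alpha+\beta+\mathbf 1,$$
which lies in $[1,4n_0]^\Omega$. By (7) and Lemma 4,
$$At(w)=2FJt(\alpha)+e(\beta),\qquad\|e(\beta)\|\le C\sqrt{n_0},$$
where $e$ is affine. We route the demands of the two terms separately. Recall that $k\le C\sqrt L$, so $h/k$ is also large.

**(i) The first term.** Each of the two marked wire ports of a cell $j$ creates demand $2F\alpha_j/h$ at $j$ and at one neighbour.

For each outcome of $\Gamma$ and each cell on it, use the initial segment ending at that cell, with weight $8F/h$ times the probability of the outcome. Continue half of this weight for one step to the required neighbours.

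The initial segments have load at most $(8dkF/h)\alpha\le F\alpha$. The last steps have a load $\beta^{(1)}$, independent of $\beta$, with
$$\|\beta^{(1)}\|\le CF\|\alpha\|/h\le C\sqrt{n_0k}/h.$$
Here we used $n_0\le CLk$.

**(ii) The second term.** Put $D'=D(e(\beta))/h$ and $m=\|D'\|_1$. Then $\|D'\|\le C\sqrt{n_0}/h$ and $m\le Cn_0/h\le F$.

Send total weight $m$ along $\Gamma$. This has load at most $F\alpha$ and delivers $m\mu$, where $\|m\mu\|\le C\sqrt{n_0}/h$. Let $f$ be the flow from Lemma 3(ii) with net inflow $D'-m\mu$. Decompose $f$ into paths and append them to the walks. This routes $D'$.

The added load at $j$ is at most $\beta^{(2)}_j:=\sum_{e\ni j}|f_e|$. The vector $\beta^{(2)}$ depends continuously on $\beta$, and
$$\|\beta^{(2)}\|\le Ck\sqrt{n_0}/h.$$

**(iii) A fixed point.** For large $h/k$, the continuous map $\beta\mapsto\beta^{(1)}+\beta^{(2)}$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. There the total load is at most $2F\alpha+\beta\le w$. □

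#### A.3.5 Constructing the Environment

Choose a constant $C_1$ that is at least $C_2+5$ times the largest strand size. Apply Lemma 5 with $h=H/C_1$, which is allowed for small $c_d$. Extend $\psi$ by zero to all states and put
$$\nu=\psi\Phi_{K_\tau}.$$
Since $\psi\perp U$, we have
$$\psi\cdot\mathbf 1=0,\qquad\nu\cdot r_g=0\quad\forall g.\tag{8}$$
The vector $\psi$ is nonzero, because its sums over the wires of $j$ are $\pm w_j/h$. Its positive and negative parts $\psi^\pm$ thus have the same total mass $m_0>0$.

**(i) The size of $\nu$ on wires.** The routing gives $D(\psi)\le w$. Since every walk visits $o$, it also gives $\|\psi\|_1\le w_o\le4n_0$. For $u$ on the positive wire $\sigma$ of $j$, the estimate on $\Phi_{K_0}$ and (5) yield
$$\nu(u)\ge\frac H{|\sigma|}\cdot\frac{w_j}h-C_2w_j-1\ge4w_j.$$
In the same way, $\nu(u)\le-4w_j$ on the negative wire.

**(ii) Flows on the state space.** Let $s$ be any port served by $o$. Let $x$ and $y$ be neighbours of $s$ on the positive and negative wires of $o$, respectively.

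For each port $p$ with $\psi_p>0$, take weight $\psi_p$ of the walks ending at its serving cell. Lift each such walk to a simple path from $x$, inside the positive wires of the cells it visits, ending next to $p$. This is possible by Lemma 1. Append the step to $p$.

These lifts give a nonnegative flow $f^+$ on directed grid edges, with net inflow $\psi^+-m_0\delta_x$. Only states on positive wires emit flow, and each state on a wire of $j$ emits at most $w_j$. The negative wires give a flow $f^-$ with net inflow $\psi^--m_0\delta_y$ and the same bounds.

**(iii) The chain.** For $u$ on a wire and $v$ a neighbour of $u$, set
$$K(u,v)=K_\tau(u,v)+\frac{f^\pm(u,v)}{\gamma|\nu(u)|},$$
using the sign of the wire. Subtract the added probability from $K_\tau(u,u)$, and leave all other rows unchanged.

The amount subtracted is at most $1/(4\gamma)\le1/2$, so $K$ is a local stochastic matrix. It is elliptic because $\tau>0$. By construction,
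$$\gamma\nu(K-K_\tau)=(\psi^+-m_0\delta_x)-(\psi^--m_0\delta_y).$$
Since $\nu(I-\gamma K_\tau)=\psi$, it follows that $\nu(I-\gamma K)=m_0(\delta_x-\delta_y)$. By (8),
$$m_0\big((\Phi_Kr_g)(x)-(\Phi_Kr_g)(y)\big)=\nu\cdot r_g=0\qquad\forall g.$$

**(iv) The two consequences.** For (a), take the actions $0,\pm e_1,\dots,\pm e_d$, which move deterministically and stay put at the walls. Let $\pi(a\mid u)=K(u,u+a)$, with probability zero for moves off the grid. Exchanging the outcomes of the two actions that lead from $s$ to $x$ and $y$ preserves (1) and ellipticity.

For (b), let $K$ be the transition matrix of the only action. Moving half of the probability $K(s,x)$ to $K(s,y)$ preserves (1) and ellipticity. □

### A.4 Proof of Theorem 4

**Part (a).** Let $\nu$ satisfy (2), with goals on the layers $v_1=1$ and $v_1=\ell$. Suppose $\nu$ vanishes on all layers up to $i<\ell$, and let $v\notin\mathcal N[s]$ lie in layer $i$. Then (3) reduces to
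$$0=\gamma\nu(v+e_1)K(v+e_1,v),$$
so $\nu(v+e_1)=0$. Sweeping from both faces shows that $\nu$ vanishes except possibly at $s$. Then $\nu\cdot\mathbf 1=0$ gives $\nu=0$.

**Part (b).** Put $\theta=(2d+2)^{-2}$, and choose a prime $q$ between $8dH/\theta$ and $32dH/\theta$. Reduce the coordinates of a state $v$ modulo $q^2$. Use the resulting $2d$ base-$q$ digits as the coefficients of a polynomial $f_v$ over $\mathbb F_q$ of degree less than $2d$. Take the $q^2$ rewards
$$r_{i,j}(v)=\mathbf 1[f_v(i)=j],\qquad i,j\in\mathbb F_q.$$

Suppose (2) has a nonzero solution, normalised by $\|\varphi\|_1=1$. Then $\|\nu\|_1\le H$. Some entry of $\varphi$ has modulus at least $1/(2d+1)$. Since $\varphi=\nu-\gamma\nu K$, some state $z$ within distance two of $s$ has $|\nu(z)|\ge\theta$.

Let $\bar r=q^{-1}\sum_ir_{i,f_z(i)}$, so that $\bar r(z)=1$ and $0\le\bar r\le1$. Distinct polynomials agree at fewer than $2d$ points. Hence the states with $f_v\ne f_z$ contribute at most $2dH/q\le\theta/4$ in absolute value to $\nu\cdot\bar r$.

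Every remaining state other than $z$ is at distance at least $q^2-3\ge q^2/2$ from $\mathcal N[s]$. By locality, these states contribute at most
$$H\gamma^{q^2/2}\le He^{-q^2/(2H)}\le2H^2/q^2\le\theta/4.$$
Therefore $|\nu\cdot\bar r|\ge\theta/2$, which contradicts (2). □
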